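# A Sharp Bound on Parameter Travel for Fixed-Time Adaptation under Weak Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the parameter estimate can travel under the fixed-time adaptation law of Black, Arabi and Panagou. For a noise-free regression with $p\ge2$ parameters, matrix-valued regressors and fixed design gains, the worst-case path length divided by the initial error is $\frac12\sqrt{(p-1)\log\kappa}+o(1)$ as $\kappa\to\infty$. Here $\kappa$ compares the largest eigenvalue reached by the information matrix with its smallest eigenvalue when adaptation begins. The extremal regressors come from a forced Toda lattice. It follows that a constant-speed version of the law, which inverts no matrix, has worst-case settling time of exact order $\sqrt{\log\kappa}$. We then treat the singular start from a zero information matrix, with the regressor as a given signal. A sharp integral test decides which lower bounds on the early excitation guarantee that the fixed-time law has a solution. For exciting analytic regressors, the solution exists and is unique.

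## I. Introduction

An adaptive safety filter passes its parameter estimate directly into the constraint that selects the control input. The path of the estimate therefore matters along with its limit, since motion of the estimate becomes motion of the input. Lyapunov analysis bounds the distance from the estimate to the true parameter, but it does not say how much the estimate moves on the way.

Many finite-time estimators correct the estimate through a filtered information matrix $P(t)$, a device due to Kreisselmeier [2]. The settling-time bounds for the laws in [3], [4] and, recently, [5] grow polynomially as the excitation weakens. The law in [1] is different. It normalizes the least-squares gradient so that the error norm follows a schedule independent of the regressor, and this schedule drives the margin of a robust adaptive control barrier function [6]. Weak excitation can then affect only the direction of the error. The Kantorovich inequality allows this effect to be as large as the square root of the condition number of $P$. Moreover, $P(0)=0$, so the law is singular at the instant it starts.

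Path lengths have been studied for fixed objectives. Gradient curves of a convex function have length at most a dimensional constant times the initial distance to a minimizer [7]. For a fixed quadratic with condition number $\kappa$, the authors of [8] show that the worst ratio has order $\min\{\sqrt p,\sqrt{\log\kappa}\}$. Neither result covers adaptation, where new data keep rotating the objective.

We show that, in the noise-free adaptive problem, the minimum in [8] becomes a product, and we find its constant. For fixed gains and $p\ge2$, the worst ratio is $\frac12\sqrt{(p-1)\log\kappa}+o(1)$. The upper bound combines the decay of a Rayleigh quotient with the log-determinant potential familiar from least squares [9]. The lower bound uses the classical link between eigenvalue iterations and the Toda lattice [10], [11]. We construct an explicit forced Toda solution along which almost all incoming information is spent turning the error. The same estimates give the worst-case settling time at constant speed and a sharp test for existence of solutions from $P(0)=0$.

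Section II recalls the law, and Section III states the problem. Section IV contains the results and their proofs. Section V examines two examples, and Section VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $e_j$ for the coordinate vectors, and $\preceq$ for the semidefinite order. Logarithms are natural. We use Hardy's inequality [12]: for $c_j\ge0$,
$$\sum_{i\ge1}\Big(\frac1i\sum_{j\le i}c_j\Big)^2\le4\sum_{j\ge1}c_j^2.$$

### A. Fixed-Time Adaptation

For the plant $\dot x=f(x)+g(x)u+\Delta(x)\theta$ with $\theta\in\mathbb R^p$, filtering produces a regression $Y=\Phi\theta$. As in [1], we take this relation to be exact. A *regressor* is a bounded continuous matrix function $\Phi$ on $[0,\infty)$ with $p\ge2$ columns. It is persistently exciting (PE) if, for some $T,\epsilon>0$, we have $\int_t^{t+T}\Phi^T\Phi\succeq\epsilon I$ for all $t$. Given a forgetting factor $\ell>0$, let
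$$\dot P=-\ell P+\Phi^T\Phi,\qquad \dot Q=-\ell Q+\Phi^TY,\qquad P(0)=0,\quad Q(0)=0. \tag{1}$$
Since $e^{\ell t}P(t)$ is nondecreasing, $P$ stays positive definite once it is so.

Put $z=\theta-\hat\theta$ and $W=P\hat\theta-Q=-Pz$. The law of [1] is
$$\dot{\hat\theta}=-\frac{\rho(V)\,\Gamma W}{W^TP^{-1}W},\qquad V=\tfrac12W^TP^{-1}\Gamma^{-1}P^{-1}W,\qquad \rho(V)=c_1V^{\gamma_1}+c_2V^{\gamma_2},$$
where $\Gamma\succ0$, $c_1,c_2>0$ and $0<\gamma_1<1<\gamma_2$. Replacing $\theta$ by $\Gamma^{-1/2}\theta$ and $\Phi$ by $\Phi\Gamma^{1/2}$ makes $\Gamma=I$. All lengths and eigenvalues below refer to these coordinates, in which
$$\dot z=-\rho\big(\tfrac12\|z\|^2\big)\frac{Pz}{z^TPz}. \tag{2}$$
Thus $\dot V=-\rho(V)$, and $z$ vanishes within time
$$T_b=\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)}.$$

### B. Gradient Laws in Polar Form

A *gradient law* is $\dot z=-kPz$ with a scalar gain $k\ge0$ that is locally integrable while $z\ne0$. The update is zero at $z=0$. We call the law *normalized* if $k=k(z,P)$ is smooth and positive for $z\ne0$, $P\succ0$, and satisfies $k(z,cP)=k(z,P)/c$ for $c>0$. Examples are (2) and the constant-speed law
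$$\dot{\hat\theta}=-v\,W/\|W\|,\qquad v>0. \tag{3}$$

While $z\ne0$ and $P\succ0$, define
$$r=\|z\|,\quad \xi=z/r,\quad R=\xi^TP\xi,\quad a=kR,\quad m=\|P\xi/R-\xi\|.$$
The vector $P\xi/R-\xi$ is orthogonal to $\xi$. Hence $\|P\xi\|/R=\sqrt{1+m^2}$ and
$$\dot r=-ar,\qquad \dot\xi=-a\Big(\frac{P\xi}{R}-\xi\Big),\qquad \|\dot z\|=ar\sqrt{1+m^2}. \tag{4}$$

## III. Problem Formulation

**Definition 1.** Suppose adaptation begins at $t_0>0$, with $r_0=\|z(t_0)\|>0$. The regressor has *excitation ratio at most $\kappa$* if $P(t_0)\succ0$ and
$$\lambda_{\max}(P(t))\le\kappa\,\lambda_{\min}(P(t_0))\quad\text{for all }t\ge t_0.$$
The *travel* of the estimate is $L(t)=\int_{t_0}^t\|\dot{\hat\theta}\|$.

For example, if $\|\Phi\|\le\bar\Phi$ and $P(t_0)\succeq\sigma I$, we may take $\kappa=\bar\Phi^2/(\ell\sigma)$. No excitation is required after $t_0$.

**Problem 1.** For the law (2):

1. Determine the supremum $\mathcal L(\kappa)$ of $L(\infty)/r_0$ over all initial errors and all regressors with excitation ratio at most $\kappa$.
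2. Determine the worst-case settling time when the same direction is followed at constant speed, as in (3).
3. Decide when the law can be started at $t=0$, where $P$ vanishes.

## IV. Main Results

### A. An Upper Bound on Travel

We first show that turning the error consumes information.

**Lemma 1.** *Suppose $P(s)\succ0$ and $z\ne0$ on $[s,t]$. Then every gradient law satisfies*
$$\int_s^t am^2\le\frac{p-1}{2}\left(\ell(t-s)+\log\frac{\lambda_{\max}(P(t))}{\lambda_{\min}(P(s))}\right). \tag{5}$$

*Proof.* Let $M(\tau)=e^{\ell\tau}P(\tau)$, so that $\dot M\succeq0$. By (4),
$$\frac{d}{d\tau}\log(\xi^TM\xi)=\frac{\xi^T\dot M\xi}{\xi^TM\xi}-2am^2. \tag{6}$$
The quotient on the right is at most the largest eigenvalue of $M^{-1/2}\dot MM^{-1/2}$. This matrix is positive semidefinite, so the quotient is at most its trace, which is $\frac d{d\tau}\log\det M$. Therefore
$$2am^2\le\frac{d}{d\tau}\log\frac{\det M}{\xi^TM\xi}.$$
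Integrate and use $\lambda_{\min}(M)^{p-1}\le\det M/(\xi^TM\xi)\le\lambda_{\max}(M)^{p-1}$. ∎

**Theorem 1.** *Let the excitation ratio be at most $\kappa$, and put $A=A(t)=(p-1)(\log\kappa+\ell(t-t_0))$. Every gradient law satisfies*
$$L(t)\le r_0-r(t)+\tfrac12\sqrt{A\,(r_0^2-r(t)^2)} \tag{7}$$
*and*
$$\frac{L(t)}{r_0}\le\frac{\sqrt{1+A}}2+\frac{2+\log(1+A)}{4\sqrt{1+A}}. \tag{8}$$

*Proof.* All integrals are over the part of $[t_0,t]$ where $z\neq0$. Lemma 1 gives $\int am^2\le A/2$. By (4), $\int ar=r_0-r(t)$ and $\int ar^2=(r_0^2-r(t)^2)/2$. Since $\sqrt{1+m^2}\le1+m$, the Cauchy–Schwarz inequality applied to $\int arm$ proves (7).

For (8), put $s=r/r_0$ and $\beta=\sqrt{1+A}$. Maximizing over $m\ge0$ gives
$$s\sqrt{1+m^2}-\frac{m^2}{2\beta}\le q(s):=\begin{cases}s,&s\le1/\beta,\\ \beta s^2/2+1/(2\beta),&s\ge1/\beta.\end{cases}$$
Multiply by $a$ and integrate, using $a\,dt=-ds/s$. This yields
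$$\frac{L(t)}{r_0}\le\frac A{4\beta}+\int_0^1\frac{q(s)}s\,ds=\frac{A+\beta^2+3+2\log\beta}{4\beta},$$
which is (8). ∎

Theorem 1 holds along each trajectory, so it also applies when the regressor is generated in closed loop.

### B. Extremal Regressors

The differential inequality behind Lemma 1 is an equality when $\dot M$ is a multiple of $M\xi\xi^TM$. To attain the constant in (8), such rank-one increments must nevertheless enlarge all $p$ eigenvalues at nearly the same rate. The following matrices achieve this.

For $y>0$, put $d_1=y$ and $d_j=y+p-j+1$ for $2\le j\le p$. Let $B$ be upper bidiagonal, with $B_{jj}=\sqrt{d_j}$ and $B_{j,j+1}=\sqrt{p-j}$. Define
$$J=B^TB,\qquad b=B^Te_1=\sqrt y\,e_1+\sqrt{p-1}\,e_2.$$
Then $J$ is tridiagonal, with
$$J_{11}=y,\qquad J_{jj}=y+2(p-j+1)\ \ (j\ge2),\qquad J_{j,j+1}=o_j:=\sqrt{d_j(p-j)}.$$
Let $\Omega$ be the skew-symmetric tridiagonal matrix with $\Omega_{j,j+1}=o_j$. In this subsection, a prime denotes $d/dy$.

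**Lemma 2.** *For $0<y\le1$,*
$$\Omega J-J\Omega+2J=2p\,bb^T, \tag{9}$$
$$\frac y{2p}I\preceq J\preceq4pI, \tag{10}$$
$$J'+3J+\frac p{y^2}\,bb^T\succ0. \tag{11}$$

*Proof.* Set $o_0=o_p=0$. The symmetric matrix $\Omega J-J\Omega$ is tridiagonal. Its diagonal entries are $2(o_j^2-o_{j-1}^2)$, and its $(j,j+1)$ entries are $o_j(J_{j+1,j+1}-J_{jj})$. Substitution gives
$$o_j^2-o_{j-1}^2+J_{jj}=\begin{cases}py,&j=1,\\p(p-1),&j=2,\\0,&j\ge3,\end{cases}\qquad J_{j+1,j+1}-J_{jj}+2=\begin{cases}2p,&j=1,\\0,&j\ge2.\end{cases}$$
This proves (9).

For $\zeta\in\mathbb R^p$, put $\nu=B\zeta$ and $w_j=\sqrt{d_j}\,\zeta_j$. Then $\zeta^TJ\zeta=\|\nu\|^2$, $\nu_p=w_p$, and
$$\nu_j=w_j+\sqrt{(p-j)/d_{j+1}}\;w_{j+1}\qquad(j<p).$$
The square root is at most one, so
$$|w_j|\le\sum_{i\ge j}|\nu_i|\le\sqrt{p-j+1}\,\|\nu\|. \tag{12}$$
Hence $\|\zeta\|^2=\sum_jw_j^2/d_j\le(p/y+p-1)\|\nu\|^2$, which gives the lower bound in (10). The upper bound follows from $\|B\|\le2\sqrt p$.

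Finally, $\zeta^TJ'\zeta=2\nu^TB'\zeta=\sum_j\nu_jw_j/d_j$. The first term satisfies
$$\frac{\nu_1w_1}{y}\ge-\frac p{y^2}\nu_1^2-\frac{w_1^2}{4p}\ge-\frac p{y^2}(b^T\zeta)^2-\frac14\|\nu\|^2.$$
For $j\ge2$, (12) bounds $|w_j|/d_j$ by the mean of $|\nu_j|,\dots,|\nu_p|$. By the Hardy and Cauchy–Schwarz inequalities, the remaining terms sum to at least $-2\|\nu\|^2$. The matrix in (11) is therefore at least $\frac34J$. ∎

**Remark 1.** The commutator in (9) is the Toda vector field [10], [11]. Since $Je_1=\sqrt y\,b$, the identity says that the Toda flow, forced along the gradient direction, can dilate $J$ without changing its shape.

**Theorem 2.** *Fix a normalized law, $t_0>0$ and $z(t_0)\ne0$. Let $\kappa\ge e$ satisfy $\kappa>450p^2\log\kappa$. There is a $C^\infty$, PE, $p\times p$ regressor with excitation ratio at most $\kappa$ for which*
$$\frac{L(\infty)}{r_0}\ge\frac12\sqrt{(p-1)\log\frac{\kappa}{450p^2\log\kappa}}. \tag{13}$$

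*Proof.* Let $n=\log\big(\kappa/(60p^2\log\kappa)\big)$. Since $60e^2<450$, we have $2<n\le\log\kappa$.

*The path.* For $y\in[1/n,1]$, let $U$ solve $U'=U\Omega/(2y^2)$, where $U(1/n)$ is orthogonal with first column $z(t_0)/r_0$. Then $U$ stays orthogonal. Define
$$M(y)=e^{3y-1/y}\,UJU^T,\qquad Z(y)=\frac{r_0}{\sqrt{ny}}\,Ue_1.$$
By (9) and (11),
$$M'=e^{3y-1/y}\,U\Big(J'+3J+\frac p{y^2}bb^T\Big)U^T\succ0.$$
Since $\Omega e_1=-o_1e_2$ and $Je_1=ye_1+o_1e_2$,
$$Z'=-\frac{r_0}{2y^2\sqrt{ny}}\,UJe_1=-q(y)MZ,\qquad q(y):=\frac{e^{1/y-3y}}{2y^2}.$$
As $\|Je_1\|\ge\sqrt{y(p-1)}$, the length of $Z$ is at least
$$\frac{r_0\sqrt{p-1}}{2\sqrt n}\int_{1/n}^1\frac{dy}{y^2}=\frac{r_0\sqrt{p-1}\,(n-1)}{2\sqrt n}\ge\frac{r_0}2\sqrt{(p-1)(n-2)}.$$
This is at least $r_0$ times the right side of (13). By (10),
$$\frac{\lambda_{\max}(M(1))}{\lambda_{\min}(M(1/n))}\le8e^2p^2ne^n<\kappa. \tag{14}$$

*The time parametrization.* Solve $\dot y=k(Z(y),M(y))/q(y)$ with $y(t_0)=1/n$. The right side is smooth and positive, so $y$ reaches $1$ at a finite time $t_1$. On $[t_0,t_1]$, put
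$$P(t)=e^{-\ell(t-t_0)}M(y(t)),\qquad z(t)=Z(y(t)).$$
The law is normalized, so $\dot z=-k(z,P)Pz$. Also, $G:=\dot P+\ell P$ is smooth and positive definite, and the same formulas extend it to a neighborhood of $[t_0,t_1]$.

*The regressor.* For small $\epsilon>0$, choose smooth cutoffs with values in $[0,1]$ and disjoint supports as follows:

- $\chi_0\not\equiv0$ is supported in $(0,t_0/2)$.
- $\chi_1$ equals one on $[t_0,t_1]$ and is supported within distance $\epsilon$ of that interval.
- $\chi_2$ vanishes before $t_1+1$ and equals one after $t_1+2$.

Set $\Phi=\chi_0C^{1/2}+\chi_1G^{1/2}+\epsilon\chi_2I$. The middle term contributes $O(\epsilon)$ to the solution of (1) at $t_0$. We can therefore choose the constant matrix $C\succ0$ so that this solution equals $M(1/n)$ at $t_0$. It then agrees with $P$ on $[t_0,t_1]$. For all $t\ge t_0$, its largest eigenvalue is at most $\lambda_{\max}(M(1))+O(\epsilon)$. By (14), the excitation ratio is at most $\kappa$ for small $\epsilon$. The last term makes $\Phi$ PE. ∎

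The two theorems answer the first part of Problem 1.

**Corollary 1.** *For the law (2), with $p\ge2$, $\ell$ and the gains fixed,*
$$\mathcal L(\kappa)=\frac12\sqrt{(p-1)\log\kappa}+O\Big(\frac{\log\log\kappa}{\sqrt{\log\kappa}}\Big)\qquad(\kappa\to\infty).$$

*Proof.* Use (8) at $t=t_0+T_b$, after which the estimate is constant, together with (13). ∎

### C. Constant-Speed Adaptation and Safety

At constant speed, travel is proportional to time. This gives an error envelope for the law (3), which needs no inverse of $P$.

**Corollary 2.** *Let the excitation ratio be at most $\kappa$ and let $r_0\le\vartheta$. Under (3),*
$$\|z(t)\|^2\le\eta(t)^2:=\max\left\{0,\ \vartheta^2-\frac{v^2(t-t_0)^2}{\big(1+\frac12\sqrt{A(t)}\big)^2}\right\}. \tag{15}$$
*The settling time, counted from $t_0$, is at most $(\sqrt{T_\kappa}+\sqrt{T_\ell})^2$, where*
$$T_\kappa=\frac\vartheta v\Big(1+\tfrac12\sqrt{(p-1)\log\kappa}\Big),\qquad T_\ell=\frac{(p-1)\ell\vartheta^2}{4v^2}.$$
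*For fixed $p,\ell,v,\vartheta$, the worst-case settling time is $(1+o(1))\frac{\vartheta}{2v}\sqrt{(p-1)\log\kappa}$ as $\kappa\to\infty$.*

*Proof.* Before settling, $L(t)=v(t-t_0)$. Since $r_0-r\le\sqrt{r_0^2-r^2}$, (7) gives (15). It also gives $s\le T_\kappa+\sqrt{T_\ell s}$ for $s=t-t_0$, and hence $\sqrt s\le\sqrt{T_\kappa}+\sqrt{T_\ell}$. Theorem 2 with $r_0=\vartheta$ gives the matching lower bound. ∎

**Remark 2.** The envelope (15) can be used as in [1, Theorem 3]. Let $h$ be a $C^1$ barrier function, put $h_r=h(x)-\eta^2/2$, and suppose $h_r(t_0)\ge0$. Suppose that, for some $\alpha>0$, the input satisfies
$$\nabla h^T(f+gu+\Delta\hat\theta)-\|\Delta^T\nabla h\|\,\eta-\tfrac12\tfrac{d}{dt}\eta^2\ge-\alpha h_r$$
almost everywhere. Then $\dot h_r\ge-\alpha h_r$, so $h(x(t))\ge0$ for $t\ge t_0$. The margin vanishes within the time bound of Corollary 2.

**Remark 3.** If $P$ and $Q$ are frozen at $t_0$, each eigencoordinate of $z$ is monotone and the travel is at most $\sqrt p\,r_0$, as in [8]. The growth with $\kappa$ in Corollaries 1 and 2 is the cost of continuing to collect data during adaptation.

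### D. Starting from Zero Information

We now start (2) at $t=0$, with $\Phi$ a given signal such that $P(t)\succ0$ for $t>0$. A *solution from $z_0$* is a continuous function on some interval $[0,T)$, with $z(0)=z_0$, that solves (2) on $(0,T)$. Any such solution continues uniquely to all later times.

For $z_0=0$, the only solution is zero. For $z_0\ne0$, the equation $\dot V=-\rho(V)$ determines $r(t)$ and $a(t)$. Near $t=0$, the function $a$ is bounded and
$$a=\tfrac12\big(c_1V^{\gamma_1-1}+c_2V^{\gamma_2-1}\big)\ge\underline a:=\tfrac12\min\{c_1,c_2\}. \tag{16}$$
Thus only the equation for $\xi$ in (4) is in question.

**Theorem 3.** *Let $D$ be nonincreasing on $(0,1]$, with $D(t)\ge t^{-1/2}$. Consider regressors for which $P(t)\succeq e^{-D(t)}I$ for all small $t>0$.*

1. *If $\int_0^1\sqrt{D(t)/t}\,dt<\infty$, then for every such regressor, (2) has a solution from every $z_0$. Every solution has finite travel.*
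2. *If the integral diverges, then for $p=2$ and any given gains there is such a regressor, $C^\infty$ and PE, for which (2) has no solution from any $z_0\ne0$.*

*Proof.* Put $D_j=D(2^{-j})$. By monotonicity, the integral converges exactly when $\sum_j2^{-j/2}\sqrt{D_j}$ does.

*Part 1.* Let $z_0\ne0$ and $\xi_0=z_0/\|z_0\|$. On $I_j=[2^{-j},2^{1-j}]$ with $j$ large, Lemma 1 shows that every solution of the direction equation satisfies
$$\int_{I_j}\|\dot\xi\|=\int_{I_j}am\le\Big(\int_{I_j}a\Big)^{1/2}\Big(\int_{I_j}am^2\Big)^{1/2}\le C2^{-j/2}\sqrt{D_j}. \tag{17}$$
The constant does not depend on $j$ or on the solution.

Let $\xi^{(i)}$ equal $\xi_0$ on $[0,2^{-i}]$ and solve the direction equation afterwards. By (17), $\xi^{(i)}(t)\to\xi_0$ as $t\downarrow0$, uniformly in $i$. The sphere is compact, so a subsequence converges at a fixed small time $t_*$. By continuous dependence, it converges locally uniformly on $(0,t_*]$ to a solution $\xi$, and $\xi(0^+)=\xi_0$. Then $z=r\xi$ is a solution from $z_0$. For any solution, (17) bounds the travel near zero, and Theorem 1 bounds it afterwards.

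*Part 2.* Replace $D(t)$ by $\min\{D(t),1/t\}$. The series still diverges, since either its tail is unchanged or infinitely many terms equal one. Put $\delta_j=D_j-D_{j-1}\in[0,2^j]$. Since $\sqrt{D_j}\le\sqrt{D_0}+\sum_{i\le j}\sqrt{\delta_i}$, we have $\sum_j2^{-j/2}\sqrt{\delta_j}=\infty$.

Choose a nonzero smooth $\chi$ supported in $(1/2,1)$, with $0\le\chi\le1$, and define
$$\mu(t)=t^{-3/4}+\sum_{j\ge1}\sqrt{2^j\delta_j}\,\chi(2^jt).$$
The bumps have disjoint supports, so
$$\int_0^1\mu=\infty,\qquad \int_t^1\mu^2\le4t^{-1/2}+\sum_{2^{-j}>t}\delta_j\le5D(t).$$
Also, $\mu^{(i)}=O(t^{-1-i})$ for every $i\ge0$. In particular, $|\dot\mu|/\mu=O(t^{-5/4})=o(\mu^2)$.

Let $\epsilon=\min\{1/35,\underline a/2\}$, and let $S$ be rotation by $\pi/2$. Put
$$\varphi=-\epsilon\int_t^1\mu,\qquad \sigma=2\exp\Big(-7\epsilon\int_t^1\mu^2\Big),\qquad H=\begin{pmatrix}1&-\mu\\-\mu&1+2\mu^2\end{pmatrix},$$
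and set $U=e^{\varphi S}$ and $P=\sigma UHU^T$. We have $\operatorname{Tr}H=2\det H=2(1+\mu^2)$ and $\mu\ge1$. Hence $\frac12I\preceq H\preceq4\mu^2I$, and $P\succeq e^{-D}I$.

We next realize $P$ by a regressor. Differentiation gives
$$\dot P=\sigma U\big(7\epsilon\mu^2H+\epsilon\mu(SH-HS)+\dot H\big)U^T.$$
The bounds on $H$, and the formula $\zeta^TH\zeta=(\zeta_1-\mu\zeta_2)^2+(1+\mu^2)\zeta_2^2$, give respectively
$$|\zeta^T(SH-HS)\zeta|\le6\mu\,\zeta^TH\zeta,\qquad |\zeta^T\dot H\zeta|\le3\frac{|\dot\mu|}\mu\,\zeta^TH\zeta.$$
Thus $G:=(\dot P+\ell P)/\sigma\succeq I$ on some interval $(0,t_*]$. Every derivative of $G$, and hence of $G^{1/2}$, grows at most polynomially in $1/t$. The same holds for every derivative of $\log\sigma$, while $\sigma=O(e^{-14\epsilon/\sqrt t})$. Therefore $\Phi=\sqrt\sigma\,G^{1/2}$ is smooth on $[0,t_*]$, with all derivatives zero at $0$. Extend it smoothly so that $\Phi=I$ for large $t$. This regressor is PE. Since $P(0^+)=0$, it generates $P$ on $[0,t_*]$.

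Suppose there were a solution from $z_0\ne0$. Write $\xi=(\cos\psi,\sin\psi)^T$, with $\psi$ continuous up to $t=0$. Then $\psi-\varphi\to+\infty$ as $t\downarrow0$. Whenever $\psi-\varphi\in2\pi\mathbb Z$, however, we have $\xi=Ue_1$, and (4) gives $\dot\xi=a\mu Ue_2$. At such a time, (16) yields
$$\dot\psi-\dot\varphi=(a-\epsilon)\mu>0.$$
So $\psi-\varphi$ cannot decrease through a multiple of $2\pi$. This contradicts its descent from $+\infty$. ∎

**Remark 4.** The bound $\lambda_{\min}(P(t))\ge\exp(-t^{-\beta})$ thus guarantees a solution when $\beta<1$, but not when $\beta=1$. The obstruction resembles the classical spiraling gradient curves of smooth, non-analytic functions [13]. The prefilter $(k_es+1)^{-2}$ of [1] does not exclude our regressors. They are smooth and flat at zero, so each is its response to the bounded input $(k_e\,d/dt+1)^2\Phi$.

The obstruction disappears when the regressor vanishes only to finite order.

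**Theorem 4.** *Let $\Phi$ be $C^\infty$ near $t=0$. Suppose that $\Phi(t)\zeta$ vanishes to infinite order at $0$ only for $\zeta=0$. Then (2) has exactly one solution from every $z_0$. In particular, this holds for every PE regressor that is analytic on $[0,\infty)$.*

*Proof.* We factor $P$, show that $\int_0am^2$ is finite along every solution, and deduce uniqueness.

*Factorization.* The subspaces $E_i=\{\zeta:\Phi(t)\zeta=O(t^i)\}$ decrease from $E_0=\mathbb R^p$ to $\{0\}$. Let $\Pi_i$ be the orthogonal projection onto $E_i\cap E_{i+1}^\perp$, and put $N=\sum_i i\Pi_i$. Then $\Phi(t)=G(t)t^N$, where $G$ is smooth and $G(0)$ is injective on the range of each $\Pi_i$. Consequently
$$P(t)=t\cdot t^NH(t)t^N,\qquad H(t)=\int_0^1e^{-\ell t(1-s)}s^NG(ts)^TG(ts)s^N\,ds.$$
The matrix $H$ is smooth. Also $H(0)\succ0$, because the polynomial $\sum_is^iG(0)\Pi_i\zeta$ vanishes identically only for $\zeta=0$. So $\lambda_{\min}(P)$ is bounded below by a power of $t$, and Theorem 3 gives existence.

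*Integrability.* Take a solution from $z_0\ne0$, and let $j$ be the least index with $\Pi_jz_0\ne0$. Put
$$\xi_-=\sum_{i<j}\Pi_i\xi,\quad \xi_+=\xi-\xi_-,\quad K=N-jI,\quad \tilde P=t^KHt^K,\quad w=t^K\xi,$$
and let $\tilde R=\xi^T\tilde P\xi=w^THw$. Since $\tilde P$ is a positive multiple of $P$, it may replace $P$ in (4). For small $t$, there are constants $c,C_0>0$ with
$$\tilde R\ge c\big(1+t^{-2}\|\xi_-\|^2\big),\qquad \tilde R\ge c\|w\|^2,\qquad \xi_+^T\tilde P\xi_+\le C_0.$$
By (4) and the Cauchy–Schwarz inequality for $\tilde P$,
$$\frac12\frac d{dt}\|\xi_-\|^2\le-a\Big(1-\sqrt{C_0/\tilde R}-\|\xi_-\|^2\Big).$$
Since $\xi_-(0)=0$, this derivative is negative for small $t$ whenever $\tilde R\ge4C_0$. There are two consequences.

First, $\liminf_{t\downarrow0}\tilde R\le4C_0$, since otherwise $\|\xi_-\|^2$ would decrease strictly from zero. Second, $\|\xi_-\|\le C_1t$ with $C_1=2\sqrt{C_0/c}$, since $\|\xi_-\|$ decreases whenever it exceeds $C_1t$.

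Now
$$\xi^T\dot{\tilde P}\xi=\frac2t(K\xi_-)^T\tilde P\xi+\frac2t(t^KK\xi_+)^THw+w^T\dot Hw.$$
Both $K\xi_-$ and $t^KK\xi_+$ are $O(t)$, and $\|\tilde P\xi\|=\tilde R\sqrt{1+m^2}$. The right side is therefore at most $C(1+m)\tilde R$. The identity (6), applied to $\tilde P$, and the bound (16) give
$$\frac d{dt}\log\tilde R\le C(1+m)-2am^2\le C'-am^2.$$
Integrate from a sequence of times tending to zero along which $\tilde R$ is bounded. This shows that $\int_0^tam^2<\infty$ for small $t$.

*Uniqueness.* Take two solutions from $z_0$, with directions $\xi_1,\xi_2$. They share the functions $r$ and $a$. Put
$$\delta=\xi_1-\xi_2,\qquad s_1=\delta^TP\xi_1/R_1,\qquad s_2=-\delta^TP\xi_2/R_2.$$
Then $(1-s_1)(1-s_2)=(\xi_1^TP\xi_2)^2/(R_1R_2)\le1$, so
$$s_1+s_2\ge s_1s_2\ge-\|\delta\|^2\sqrt{(1+m_1^2)(1+m_2^2)}.$$
By (4),
$$\frac d{dt}\|\delta\|^2=2a\big(\|\delta\|^2-s_1-s_2\big)\le a\,(4+m_1^2+m_2^2)\|\delta\|^2.$$
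The coefficient is integrable at zero and $\delta(0)=0$. Gronwall's inequality gives $\delta\equiv0$. ∎

## V. Case Study

### A. A Multisine with No Deadline

The logarithmic bound depends on finishing in bounded time. To see this, fix $y\in(0,1]$ in Lemma 2. Put $U(t)=e^{\ell(t-t_0)\Omega/2}$, and for $t\ge t_0$ take the single-row regressor
$$\Phi(t)=\sqrt{p\ell}\;b^TU(t)^T.$$
Its entries are sums of sinusoids and constants. Load the filter so that $P(t_0)=J$, using extra rows before $t_0$ as in the proof of Theorem 2. Then (9) gives $P(t)=UJU^T$. By (10), the excitation ratio is at most $\kappa=8p^2/y$.

The linear Kreisselmeier law $\dot{\hat\theta}=-\frac\ell2W$ has the exact solution
$$z(t)=r_0e^{-y\ell(t-t_0)/2}\,U(t)e_1.$$
Along it, $a=y\ell/2$ and $m^2=(p-1)/y$. Thus $am^2=(p-1)\ell/2$ at all times, so the coefficient of $\ell$ in (5) cannot be reduced. The total travel is $r_0\sqrt{1+(p-1)/y}$, which has order $\sqrt\kappa$ for fixed $p$. On the same regressor, the fixed-time law (2) travels only $O(r_0\sqrt{\log\kappa})$.

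### B. The Tuning of [1]

The simulations in [1] use $p=2$ and $\ell=100$, with gains for which $T_b=0.2$. For this tuning, (13) and (8) give
$$2.05\le\mathcal L(10^{12})\le3.70.$$
Even with twelve orders of magnitude of ill-conditioning, the estimate travels less than four times its initial error. At condition number $10^{12}$, the Kantorovich inequality gives only a factor of about $5\times10^5$.

In the first example of [1], $\Delta(x_0)$ has full column rank. The second-order prefilter then makes $\lambda_{\min}(P(t))$ of order $t^5$ near zero, which passes the test of Theorem 3.

## VI. Conclusion

The fixed-time law of [1] removes the excitation level from its settling time, and the dependence reappears in the distance that the estimate travels. For fixed gains, the worst-case distance is $\frac12\sqrt{(p-1)\log\kappa}+o(1)$ times the initial error. The same constant governs the worst-case settling time at constant speed. Starting from zero information is always possible under the integral test of Theorem 3, and can be impossible when the test fails.

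All results assume an exact regression. The lower bounds and the start-up theorems treat the regressor as a given signal, and a particular closed loop may not generate the worst one. Natural next questions are the travel caused by measurement noise and the sharp bound when $\kappa$ is only polynomial in $p$.
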